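# Optimal Adaptive Strategies for High-Resolution Target Localization in Lévy Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the distribution of clutter governs the number of adaptive linear measurements needed to locate point targets to resolution $1/N$. For $k$ targets with amplitudes in a known finite set, and for every symmetric unimodal Lévy clutter that is not compound Poisson, we determine the optimal number up to an additive $O(k)$. In Gaussian clutter it is
$$\log_{3/2}\log N+(k-1)\log_{3/2}\Big(1+\frac{\log\log N}{k}\Big)+O(k).$$
Thus, for fixed $k$, each target after the first costs only $\Theta(\log\log\log N)$ measurements. In K-distributed clutter the number is $\log^*N+O(k)$, whereas non-adaptive methods need $\Omega(\log N)$.

For one target of unknown real amplitude we find the optimal number up to an additive constant. It is $\log_\mu\log N$, with $\mu=(1+\sqrt3)/2$ in Gaussian clutter and $\mu=(1+\sqrt5)/2$ in Cauchy clutter, and it is $2\log^*N$ in K-distributed clutter. As a consequence, the known $\Theta(\log\log d)$ cost of adaptively finding the dominant coordinate of a vector in $\mathbb R^d$ is determined to within an additive constant.

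## 1 Introduction

We study the localization of $k$ point targets, or spikes,
$$f(x)=\sum_{j=1}^k C_j\,\delta(x-x_j),\qquad x_j\in[0,1),\qquad |x_i-x_j|>1/N\ \text{ for } i\ne j.$$
At time $t$ the observer chooses a bounded Borel test function $M_t:[0,1)\to\mathbb R$ and receives
$$y_t=\sum_{j=1}^k C_jM_t(x_j)+Z_t,\qquad Z_t=\int M_t\,d\mathcal P_t. \tag{1}$$
Here $\mathcal P_1,\mathcal P_2,\dots$ are independent copies of a clutter process. The choice of $M_t$ may be randomized and may depend on earlier observations. The goal is to return, in any order, estimates of all the positions with error at most $1/(2N)$. In radar terms $M_t$ is a beam pattern, and a narrower beam collects less clutter.

This is the model of Iwen and Tewfik [1]. Their clutter need not be Gaussian. Their basic assumption is only that disjoint regions of equal length return independent, identically distributed noise. Together with countable additivity, this is the defining property of a Lévy white noise. Their algorithms use indicator test functions, and their general bounds involve the clutter only through its variance. We ask what the rest of the clutter distribution does: *given the clutter, exactly how many measurements does resolution $1/N$ cost?*

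Much of the later work concerns the dependence on the signal-to-noise ratio in Gaussian noise [2], [3], [4]. Work on search with measurement-dependent noise [5], [6] finds optimal acquisition rates for indicator queries, where the cost is of order $\log N$.

The results closest to ours come from adaptive sparse recovery. Indyk, Price and Woodruff [7] observed that shrinking the search region raises the signal-to-noise ratio, which permits faster shrinking. Their method raises the current resolution to the power $3/2$ with every two measurements. It finds one spike with $2\log_{3/2}\log N+O(1)$ measurements and $k$ spikes with $O(k\log\log N)$; see also [8]. Price and Woodruff [9] proved an $\Omega(\log\log N)$ lower bound by showing that a measurement multiplies the information about the position by at most a constant. Kamath and Price [10] treated a bounded number of rounds. These bounds leave the leading constant open even for one spike, and they do not distinguish between clutter laws of equal variance.

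We make three contributions. First, for one spike of unknown amplitude we improve the scheme of [7] and prove a converse that matches it up to an additive constant. Second, for amplitudes in a finite set we show that all the spikes can share every measurement. One recursion then gives both an optimal schedule and a matching lower bound, for every clutter law in our class. Third, we show that in a standard model of sea clutter, adaptivity reduces the cost from $\log N$ to $\log^*N$.

Section 2 states the results. Sections 3 and 4 give the algorithms for one spike and for several spikes, and Section 5 concludes. The lower bounds are proved in Appendix A.

## 2 Results and Discussion

We fix a success probability $p\in(0,1)$ and take integers $N>k\ge1$. Logarithms are to base 2 unless marked otherwise, and $\log^*N$ is the number of logarithms needed to bring $N$ down to at most 1. The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the clutter, on $p$ and on the set of allowed amplitudes, but never on $N$ or $k$.

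Write $Z_M=\int M\,d\mathcal P$. A symmetric Lévy clutter is specified by
$$\mathbb E\,e^{i\xi Z_M}=\exp\Big(-\int_0^1\psi(\xi M(x))\,dx\Big),\qquad \psi(\xi)=\frac{\sigma^2\xi^2}{2}+\int_{\mathbb R}(1-\cos\xi z)\,\nu(z)\,dz,$$
where $\int\min(1,z^2)\nu(z)\,dz<\infty$ (see [11]). Throughout the paper we assume:

- the Lévy density $\nu$ is even and nonincreasing on $(0,\infty)$;
- the clutter is not compound Poisson, that is, $\sigma>0$ or $\int\nu=\infty$.

No moments are assumed.

A *gain function* for the clutter is a continuous $g:\mathbb R\to\mathbb R$ with $g(0)=0$ such that
$$g(b+e)\ge g(b)+e/2\quad(b\in\mathbb R,\ e\ge0),\qquad \psi(2^{g(b)})\asymp 2^b\quad(b\ge0). \tag{2}$$
One always exists (Lemma 1). Informally, a measurement confined to a set of length $2^{-b}$ has about $g(b)$ clean binary digits. Two families of clutter are of special interest.

1. **Type $\alpha\in(0,2]$:** $\psi(\xi)\asymp\xi^\alpha$ as $\xi\to\infty$. We take $g(b)=b/\alpha$. Gaussian clutter has type 2, symmetric $\alpha$-stable clutter has type $\alpha$, and in particular Cauchy clutter has type 1.

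2. **Logarithmic type:** $\psi(\xi)\asymp\log\xi$ as $\xi\to\infty$. We take $g(b)=2^b-1$ for $b\ge0$ and $g(b)=b/2$ for $b<0$. The main example is $\psi(\xi)=\kappa\ln(1+\xi^2)$, the in-phase component of K-distributed sea clutter [12]. It has finite moments of all orders.

Let $m^{\mathrm u}(N)$ be the least number of measurements with which some algorithm locates a single spike with probability at least $p$, for every position and every unknown amplitude with $|C_1|\ge C_{\min}>0$.

**Theorem 1.** *For clutter of type $\alpha$,*
$$m^{\mathrm u}(N)=\log_{\mu}\log N+O(1),\qquad \mu=\frac{1+\sqrt{1+4/\alpha}}{2}.$$
*For clutter of logarithmic type, $m^{\mathrm u}(N)=2\log^*N+O(1)$.*

*Proof:* See Section 3 and Appendix A.2. □

Next fix a nonempty finite set $\mathcal A\subset\mathbb R\setminus\{0\}$, for example $\{-C,C\}$. Let $m_k(N)$ be the corresponding optimal number for exactly $k$ spikes with amplitudes in $\mathcal A$. Define an array by $b_0(s)=0$ for $s\ge0$, by $b_j(0)=\log N$ for $j\ge1$, and by
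$$b_j(s)+g(b_j(s))=b_j(s-1)+g(b_{j-1}(s))\qquad(j,s\ge1). \tag{3}$$
This determines $b_j(s)$, because $b\mapsto b+g(b)$ is an increasing bijection of $\mathbb R$. Put
$$T_k(N)=\min\{s\ge0:\ b_k(s)\le1\}.$$

**Theorem 2.** *For every clutter satisfying our assumptions and every gain function,*
$$m_k(N)=T_k(N)+O(k).$$

*Proof:* See Section 4 and Appendix A.3. □

**Corollary 1.** *For clutter of type $\alpha$, with $\lambda=1+1/\alpha$,*
$$m_k(N)=\log_\lambda\log N+(k-1)\log_\lambda\Big(1+\frac{\log\log N}{k}\Big)+O(k).$$
*For clutter of logarithmic type, $m_k(N)=\log^*N+O(k)$.*

*Proof:* See Section 4.4. □

Without adaptivity these differences between clutter laws disappear.

**Theorem 3.** *In clutter of type $\alpha$ or of logarithmic type, the optimal number of non-adaptive measurements for locating one spike of known amplitude is $\Theta(\log N)$.*

*Proof:* See Appendix A.4. □

For fixed $k$, each entry of the following table is the optimal adaptive cost up to an additive constant.

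| Clutter | One spike, unknown amplitude | One spike, amplitude in $\mathcal A$ | Each further spike, amplitudes in $\mathcal A$ |
|---|---|---|---|
| Gaussian | $\log_{(1+\sqrt3)/2}\log N$ | $\log_{3/2}\log N$ | $\log_{3/2}\log\log N$ |
| Cauchy | $\log_{(1+\sqrt5)/2}\log N$ | $\log_2\log N$ | $\log_2\log\log N$ |
| K-distributed | $2\log^*N$ | $\log^*N$ | $O(1)$ |

The variance is therefore not what matters at high resolution. Gaussian and K-distributed clutter of equal variance have very different costs, while rescaling either one changes only the additive constant.

The formulas can be understood as follows. If $b$ bits of a position are known, the next measurement has $g(b)$ clean digits. When the amplitude is known, all of them can carry new bits of the position. When it is unknown, a ratio must be decoded, and its accuracy is limited by the amplitude estimate from the *previous* measurement. This delay produces a Fibonacci-like recursion, as in the secant method. With several spikes, a better localized spike can write in digits that are too high for the others to reach. Spike $j$ then receives $g(b_j)-g(b_{j-1})$ digits, which is Equation 3 with $s$ counting the measurements that remain.

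## 3 Single Spike Targeting

We first collect the properties of the clutter that we need. Set
$$h(\xi)=\sigma^2\xi^2+\int\min(1,\xi^2z^2)\,\nu(z)\,dz,\qquad H(M)=\int_0^1h(M(x))\,dx.$$
The function $h$ is even, is a continuous increasing bijection of $[0,\infty)$, and satisfies
$$\min(1,s^2)\,h(\xi)\le h(s\xi)\le\max(1,s^2)\,h(\xi). \tag{4}$$

**Lemma 1.**

*(i) We have $h/7\le\psi\le2h$, and a gain function exists.*

*(ii) $\mathbb P[|Z_M|\ge1]\le11H(M)$ and $\mathbb P[|Z_M|\le1]\le7H(M)^{-1/2}$.*

*(iii) Unless $M=0$ almost everywhere, $Z_M$ has an even density that is nonincreasing on $(0,\infty)$.*

*Proof:* (i) The upper bound follows from $1-\cos u\le2\min(1,u^2)$. For the lower bound, write $\nu$ as a superposition of indicators of intervals $[-s,s]$, and use $1-(\sin u)/u\ge\min(1,u^2)/7$ with $u=\xi s$. The function defined by $h(2^{g(b)})=2^bh(1)$ is then a gain function, by (4).

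(ii) Let $V$ be standard normal and $H=H(M)$. Then
$$\mathbb E\,e^{-Z_M^2/2}=\mathbb E\exp\Big(-\int_0^1\psi(VM(x))\,dx\Big). \tag{5}$$
By (i) and (4), this is at least $1-2H\,\mathbb E\max(1,V^2)\ge1-4H$. It is at most
$$\mathbb E\,e^{-H\min(1,V^2)/7}\le e^{-H/7}+(1+2H/7)^{-1/2}\le2(2H/7)^{-1/2}.$$
Apply Markov's inequality to $1-e^{-Z_M^2/2}$ and to $e^{-Z_M^2/2}$.

(iii) Symmetric unimodal laws are closed under mixtures, weak limits and, by Wintner's theorem, convolutions (see [11]). The Lévy density of $Z_M$ is
$$\int_{M\ne0}\frac{\nu(z/|M(x)|)}{|M(x)|}\,dx,$$
which is even and nonincreasing in $|z|$. Capping it at a finite height gives a symmetric unimodal compound Poisson law. Convolving with the Gaussian part and letting the cap tend to infinity shows that $Z_M$ is symmetric unimodal. Finally, (ii) applied to $M/r$ with $r\to0$ excludes an atom at zero. □

Define
$$\beta_{-1}=\beta_0=1,\qquad \beta_{t+1}=\beta_t+g(\beta_{t-1}),\qquad q_t=2\big\lceil2^{g(\beta_{t-1})}\big\rceil,\qquad \eta_t=\frac1{10q_t}.$$
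Algorithm 1 decodes a ratio, as in [7]. The difference is that it takes no separate reference measurement. Each observation, once decoded, serves as the reference for the next.

> **Algorithm 1** ONE SPIKE
>
> **Input:** resolution $N$, integers $n\ge2$ and $r\ge1$.
>
> 1. Divide $[0,1)$ into $n$ equal intervals. Measure the indicator of each $r$ times and take the median. Let $I_0$ be the interval whose median is largest in magnitude, and let $\tilde C_0$ be that median.
> 2. For $t=0,1,\dots$, while $\beta_t<\log N$:
>    - Divide $I_t$ into $q_t$ equal pieces, numbered from 0.
>    - Let $M=1+l/q_t$ on piece $l$ and $M=0$ outside $I_t$. Measure $M$, obtaining $y$.
>    - Choose the $l$ for which $1+l/q_t$ is nearest to $y/\tilde C_t$.
>    - Let $I_{t+1}$ be piece $l$, and let $\tilde C_{t+1}=y/(1+l/q_t)$.
> 3. Return the midpoint of the last interval.

**Lemma 2.** *For suitable constants $n$ and $r$, Algorithm 1 succeeds with probability at least $p$. It uses $\min\{t\ge0:\beta_t\ge\log N\}+O(1)$ measurements.*

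*Proof:* Since $2\cdot2^{g(\beta_{t-1})}\le q_t\le4\cdot2^{g(\beta_{t-1})}$, we have
$$|I_t|\le 2^{1-t-\beta_t}/n. \tag{6}$$
In particular the last interval has length at most $1/N$.

Call stage $t$ *correct* if $x_1\in I_t$ and $|\tilde C_t/C_1-1|\le\eta_t$. Suppose stage $t$ is correct and the next noise value satisfies $|Z_M|<\eta_{t+1}|C_1|$. Because $1\le M(x_1)<2$, we can write $y=C_1M(x_1)(1+\zeta)$ with $|\zeta|\le\eta_{t+1}\le\eta_t$. Hence
$$\Big|\frac y{\tilde C_t}-M(x_1)\Big|\le\frac{4\eta_t}{1-\eta_t}<\frac1{2q_t}.$$
The right piece is chosen and $\tilde C_{t+1}=C_1(1+\zeta)$, so stage $t+1$ is correct.

By Lemma 1, (2), (4) and (6), the noise condition fails with probability at most
$$11\,|I_t|\,h(20q_{t+1}/C_{\min})\le c\,|I_t|\,2^{\beta_t}\le c\,2^{-t}/n.$$
Choose $n$ so that these bounds sum to at most $(1-p)/2$.

By Lemma 1(iii), the noise in Step 1 is symmetric and exceeds $\eta_0C_{\min}$ with probability strictly less than $1/2$. For a large constant $r$, all $n$ medians are therefore within $\eta_0C_{\min}$ of their noiseless values, except with probability $(1-p)/2$. Stage 0 is then correct. □

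For type $\alpha$ we have $\mu^2=\mu+1/\alpha$, so $\beta_t\ge\mu^t$ by induction. For logarithmic type we have $\beta_{t+1}\ge2^{\beta_{t-1}}$. This proves the upper bounds in Theorem 1.

### 3.1 A Special Case: The Dominant Coordinate of a Vector

The Gaussian result also settles the one-sparse problem of [7], in which the noise is a fixed, worst-case part of the signal. Write $v_{-i}$ for a vector $v$ with its $i$th entry removed.

**Corollary 2.** *Fix $R\ge2$. Consider randomized algorithms that take adaptive exact linear measurements of a nonzero $v\in\mathbb R^d$ and must output $i$ with probability at least $p$ whenever $|v_i|\ge R\|v_{-i}\|_2$. The optimal number of measurements is*
$$\log_{(1+\sqrt3)/2}\log d+O(1).$$

This is about $2.22\log\log d$, compared with about $3.42\log\log d$ in [7].

*Proof:* For the upper bound, give each coordinate $l$ an independent uniform position $U_l\in[0,1)$ and an independent random sign $s_l$. Implement a test function $M$ by measuring $\sum_ls_lM(U_l)v_l$. Given $U_i$ and $s_i$, this is a spike of amplitude $C=s_iv_i$ at $U_i$, plus noise with $\mathbb EZ_M^2\le C^2\|M\|_2^2/4$ for each fixed $M$.

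Run Algorithm 1 with $g(b)=b/2$, $r=1$ and $N=nd$. Until the first error, its test functions depend only on $U_i$. Applying Chebyshev's inequality to this fixed sequence, the noise condition at stage $t$ fails with probability at most $|I_t|\eta_{t+1}^{-2}\le c2^{-t}/n$.

In Step 1, the noise in the spike's own interval is at most $\eta_0|C|$ in magnitude, except with probability $c/n$. The sum of the squares of all $n$ noise values has mean $\|v_{-i}\|_2^2\le C^2/4$ and variance at most $2\|v_{-i}\|_2^4/n$. It is therefore at most $C^2/2$, except with probability $c/n$. When both bounds hold, stage 0 is correct. Finally, the correct last interval contains another $U_l$ with probability at most $1/n$. A large constant $n$ suffices.

For the lower bound we use the instance of [9] with a random amplitude. Let $v=Ce_i+w$, with $i$ uniform, $C$ uniform on $[1,2]$, and $w\sim\mathcal N(0,\sigma^2I/d)$ for $\sigma=1/(2R)$. The promise holds with probability $1-o(1)$.

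We may assume that each measurement vector $a$ is orthogonal to the earlier ones. Given $C$, $i$ and the past, we then have $\langle a,w\rangle\sim\mathcal N(0,\sigma^2\|a\|_2^2/d)$. This is model (1) with Gaussian clutter and test functions that are constant on $d$ equal cells. The lower bound of Appendix A.2 is proved for exactly this prior, and applies with $N=d$. □

## 4 Multiple Spike Targeting

We first separate the spikes at a coarse scale using $O(k)$ measurements. We then refine all the positions together.

### 4.1 Separating the Spikes

Let $n$ be the least power of two with $n\ge c_0k^2$, where $c_0\ge8$ is a constant chosen in Section 4.3. Let $N'$ be the least power of two with $N'\ge\max(N,n)$. Divide $[0,1)$ into $N'$ equal *cells*. The spikes lie in different cells.

Permute the cells uniformly at random and work in the permuted coordinates. This does not change the law of the clutter. Now divide $[0,1)$ into $n$ equal *blocks*. With probability at least $1-k^2/n$ the spikes lie in different blocks.

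**Lemma 3.** *If the spikes lie in different blocks, then $O(k)$ non-adaptive measurements identify their blocks and amplitudes with probability at least $(1+p)/2$.*

*Proof:* We must identify a vector $v\in(\mathcal A\cup\{0\})^n$ with $k$ nonzero entries. Let $a$ be the smallest distance between distinct points of $\mathcal A\cup\{0\}$. Use random test functions that are constant on blocks, with independent values $1,-1,0$ of probabilities $\theta/2,\theta/2,1-\theta$. Take $r$ of them with $\theta=1$ and $r$ with $\theta=k^{-1/2}$, and decode by maximum likelihood.

Fix a competitor $v'$ that differs from $v$ in $\ell\ge1$ entries. For a test function $M$, let $\Delta$ be the difference of the two noiseless outcomes. Let $B(M)\le1$ be the Bhattacharyya coefficient $\int\sqrt{dP\,dP'}$ of the two laws of the observation. The probability that $v'$ has likelihood at least that of $v$ is bounded by the product of $\mathbb EB(M)$ over the $2r$ measurements.

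Put $q(M)=\mathbb P[Z_M>a/2]<1/2$. If $|\Delta|\ge a$, split the line halfway between the two noiseless outcomes and apply the Cauchy–Schwarz inequality on each half. This gives
$$B(M)\le2\sqrt{q(M)(1-q(M))}.$$

For $\theta=1$, the number $q(M)$ is a constant. Also $\mathbb P[|\Delta|\ge a]\ge1/2$, because flipping the sign on one block where $v\ne v'$ changes $\Delta$ by at least $2a$. Hence $\mathbb EB(M)\le\rho$ for a constant $\rho<1$.

Now let $\theta=k^{-1/2}$ and $\ell\ge k^{3/4}$. By Chebyshev's inequality, the sum defining $\Delta$ has at least $k^{1/4}/2$ nonzero terms, except with probability $4k^{-1/4}$. Erdős's form of the Littlewood–Offord lemma [13] says that a randomly signed sum of $u$ numbers of magnitude at least $a$ lies in $(-a,a)$ with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$. Lemma 1 gives $\mathbb Eq(M)\le11\theta h(2/a)$. Therefore
$$\mathbb EB(M)\le\mathbb P[|\Delta|<a]+2\sqrt{\mathbb Eq(M)}\le ck^{-1/8}.$$

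There are at most $(n(|\mathcal A|+1))^{k^{3/4}}\le c^k$ competitors with $\ell<k^{3/4}$, and at most $(n|\mathcal A|)^k\le(2k)^{ck}$ competitors in all. The error probability is thus at most
$$c^k\rho^r+(2k)^{ck}\big(\rho\min(1,ck^{-1/8})\big)^r.$$
Since $\rho\min(1,ck^{-1/8})\le(2k)^{-c'}$ for a constant $c'>0$, some $r=O(k)$ suffices. □

### 4.2 Recovering All the Spikes at Once

**Lemma 4.** *For $j,s\ge1$ we have $0\le b_{j-1}(s)\le b_j(s)\le b_j(s-1)$ and*
$$\sum_{i=1}^j\big(b_i(s-1)-b_i(s)\big)=g(b_j(s)). \tag{7}$$
*Moreover, for all $r,s\ge0$,*
$$b_k(s+r)\le2^k(4/5)^r\,b_k(s). \tag{8}$$

*Proof:* By induction on $j+s$ we have $b_{j-1}(s)\le b_{j-1}(s-1)\le b_j(s-1)$. The right side of (3) therefore lies between the values of $b+g(b)$ at $b_{j-1}(s)$ and at $b_j(s-1)$. This proves the first claim. Summing (3) over $j$ gives (7).

By (2) and (3),
$$b_j(s)\le\tfrac23b_j(s-1)+\tfrac13b_{j-1}(s).$$
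The array $2^j(4/5)^r$ satisfies this recursion with equality. Induction on $j+r$ gives $b_j(s+r)\le2^j(4/5)^rb_k(s)$ for $j\le k$. □

In particular $T=T_k(N)$ is finite. At step $t\in\{0,\dots,T-1\}$ we would like to learn $b_j(T-t-1)-b_j(T-t)$ bits of $x_j$. These numbers form a nonnegative $k\times T$ matrix, which we must round.

Any nonnegative matrix can be rounded to a nonnegative integer matrix so that the sum over each initial segment of a row or column changes by less than one. To see this, note that the initial row segments together with the single entries form a laminar family, and the initial column segments form another. The incidence matrix of a union of two laminar families is totally unimodular [14, Chapter 41]. Hence the nonempty polytope on which each of these sums lies between its original floor and ceiling has an integer vertex.

After rounding, add 1 to entry $(j,t)$ whenever $t\equiv j\pmod k$. These extra bits will make the failure probabilities summable. Call the resulting entries $D_{jt}$, and put $G_{jt}=\sum_{i\le j}D_{it}$, with $G_{0t}=0$. By (7) and $b_j(T)\le1$,
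$$G_{jt}\le g(b_j(T-t))+2,\qquad \sum_{s<t}D_{js}\ge b_j(T-t)-2+\lfloor t/k\rfloor. \tag{9}$$
The second inequality also holds for $t=T$.

Algorithm 2 assigns disjoint groups of binary digits to the spikes. This is the layering familiar from multiple-access channels (e.g., [15]). The difference here is that the power available to a spike grows with the information it has already delivered.

> **Algorithm 2** $k$ SPIKES
>
> **Input:** $k$, resolution $N$, amplitude set $\mathcal A$.
>
> 1. Permute the cells. Use Lemma 3 to find the occupied blocks $I_1,\dots,I_k$ and their amplitudes $C_1,\dots,C_k$.
> 2. For $t=0,\dots,T-1$:
>    - Divide each $I_j$ into $2^{D_{jt}}$ equal pieces, numbered from 0.
>    - Let $M=l\,2^{G_{j-1,t}}/C_j$ on piece $l$ of $I_j$, and $M=0$ elsewhere.
>    - Measure $M$ and round the result to the nearest integer in $[0,2^{G_{kt}})$.
>    - Write this integer as $\sum_jl_j2^{G_{j-1,t}}$ with integers $0\le l_j<2^{D_{jt}}$. Replace each $I_j$ by its piece $l_j$.
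> 3. For each $j$, return the midpoint, in the original coordinates, of the cell containing $I_j$.

### 4.3 Bounding the Required Measurements

**Lemma 5.** *For a suitable constant $c_0$, Algorithm 2 succeeds with probability at least $p$. It uses $T_k(N)+O(k)$ measurements.*

*Proof:* Suppose all decisions before step $t$ are correct. The noiseless outcome at step $t$ is the integer whose digit groups name the occupied pieces. The step is therefore correct if $|Z_M|<1/2$.

On $I_j$ we have $|M|\le2^{G_{jt}}/|C_j|$, and (9) gives
$$|I_j|\le\frac4n\,2^{-b_j(T-t)-\lfloor t/k\rfloor}.$$
By Lemma 1, (2), (4) and (9), the step fails with probability at most
$$11\sum_{j=1}^k|I_j|\,h\big(2^{G_{jt}+1}/|C_j|\big)\le c\sum_{j=1}^k|I_j|\,2^{b_j(T-t)}\le\frac{ck}{n}\,2^{-\lfloor t/k\rfloor},$$
where $c$ does not depend on $c_0$. The sum over $t$, together with the probability that two spikes share a block, is at most $ck^2/n$. This is at most $(1-p)/2$ when $c_0$ is large. Lemma 3 accounts for the other half of the allowed failure probability.

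At the end each $I_j$ is a dyadic interval of length at most $\min(1/n,4/(nN))\le1/N'$. It therefore lies in a single cell, whose midpoint is within $1/(2N)$ of $x_j$. □

This proves the upper bound in Theorem 2.

### 4.4 Special Cases: Proof of Corollary 1

For type $\alpha$, Equation 3 reads $b_j(s)=\lambda^{-1}b_j(s-1)+(1+\alpha)^{-1}b_{j-1}(s)$. By Pascal's rule its solution is
$$b_k(s)=\lambda^{-s}\log N\sum_{i=0}^{k-1}\binom{s-1+i}{i}(1+\alpha)^{-i}.$$
Without the weights $(1+\alpha)^{-i}$, the sum equals $\binom{s+k-1}{k-1}=(1+s/k)^{k-1}e^{O(k)}$. The weights change it by a further factor $e^{O(k)}$. With $A=\log_\lambda\log N$ we obtain
$$\log_\lambda b_k(s)=A-s+(k-1)\log_\lambda(1+s/k)+O(k).$$
The case $N=2$ is trivial, and otherwise $b_k(T)\le1<b_k(T-1)$. Hence
$$T=A+(k-1)\log_\lambda(1+T/k)+O(k).$$
Since $0\le\log_\lambda(1+x)\le x/2+c$ for $x\ge0$, it follows that $A-O(k)\le T\le2A+O(k)$. Thus $1+T/k\asymp1+(\log\log N)/k$, which gives the stated formula.

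For logarithmic type, (7) gives $2^{b_k(s)}\le1+k\,b_k(s-1)$. So $b_k(s)\le2\log b_k(s-1)$ as long as $b_k(s-1)\ge k+1$. After $\log^*N+O(1)$ steps we have $b_k(s)=O(k)$, and (8) finishes in $O(k)$ more steps. Conversely, (3) gives $b_1(s-1)\le2^{b_1(s)+1}$, so $T_k(N)\ge T_1(N)\ge\log^*N-O(1)$. □

## 5 Conclusion

At high resolution, the cost of adaptive localization is governed by the growth of the Lévy exponent at infinity. That growth fixes the leading term, the price of each additional target with amplitude in a finite set, and, for the two standard families, the price of not knowing the amplitude.

Three limitations should be noted. As in [1], thermal noise is neglected. With a noise floor and a bound on $|M|$, each measurement would carry only boundedly many bits. The maximum likelihood decoder in Lemma 3 is not claimed to be efficient in $k$. Finally, we have not determined the leading constant for two or more spikes with unknown real amplitudes.

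## A Proofs of the Lower Bounds

As in [9], we bound the information gained from a measurement by the information already held. To obtain additive accuracy we follow the posterior density at the true parameter, in the style of information-spectrum converses [16]. Conditioning on subsets of the spikes is borrowed from the converse for multiple-access channels.

In each proof the positions are drawn uniformly at random. By fixing its random seed, we may take the algorithm to be deterministic, with exactly $m$ measurements. A test function that vanishes almost everywhere returns 0 almost surely, so we may assume that none is used.

### A.1 What One Measurement Can Reveal

If a random vector $W$ has density $\pi$ and $w\ge0$ is measurable, then
$$\mathbb P[\pi(W)\le w(W)]\le\int w. \tag{10}$$
In particular $\mathbb P[W\in E,\ \pi(W)\le2^u]\le2^u|E|$ for every set $E$.

In the next two lemmas $M$ is fixed and $Z=Z_M$ has density $\varphi$. We will apply them, and (10), conditionally on the past.

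**Lemma 6.** *Let $X$ have density $\pi$ on $[0,1)$. For all $u\in\mathbb R$ and $\epsilon>0$,*
$$\mathbb P\big[\pi(X)\le2^u,\ |M(X)|>2^{g(u+3\epsilon)}|Z|\big]\le c\,2^{-\epsilon}.$$

*Proof:* If $u\le-\epsilon$, this follows from (10). Otherwise put $\ell=2^{-u-\epsilon}<1$, and choose $w\ge0$ with
$$|\{|M|>w\}|\le\ell\le|\{|M|\ge w\}|.$$
By (10), the part of the event on which $|M(X)|>w$ has probability at most $2^{-\epsilon}$. On the rest of the event, $|Z|<r$ with $r=w2^{-g(u+3\epsilon)}$. This is impossible if $w=0$. If $w>0$, then
$$H(M/r)\ge\ell\,h\big(2^{g(u+3\epsilon)}\big)\ge2^{2\epsilon}/c,$$
and Lemma 1(ii) applies. □

**Lemma 7.** *Let $S$ be independent of $Z$, and let $\chi$ be the density of $Y=S+Z$. For all $K>0$ and $\epsilon\in\mathbb R$,*
$$\mathbb P\Big[|S|\le K|Z|,\ \frac{\varphi(Z)}{\chi(Y)}\ge(K+1)2^\epsilon\Big]\le2^{-\epsilon}.$$

*Proof:* On this event $|Y|\le(K+1)|Z|$. By Lemma 1(iii), $\varphi(Z)\le\varphi(Y/(K+1))$, and so
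$$\chi(Y)\le\frac{2^{-\epsilon}}{K+1}\,\varphi\Big(\frac Y{K+1}\Big).$$
Now apply (10). □

If $S$ is a function of an unknown parameter, then by Bayes' rule $\varphi(Z)/\chi(Y)$ is the factor by which observing $Y$ multiplies the posterior density at the true parameter.

### A.2 Proof of the Lower Bound in Theorem 1

Rescaling does not change the type of the clutter, so take $C_{\min}=1$. Let the position $X$ and the amplitude $C$ be independent and uniform on $[0,1)$ and $[1,2]$. Suppose the algorithm succeeds with probability at least $p$ under this prior. Write $\pi_t$ for densities conditional on $y_1,\dots,y_t$. Let $\gamma_t$ be the least integer $r\ge0$ with $|M_t(X)|\le2^r|Z_t|$.

On the event $\gamma_t=r$ we have $|CM_t(X)|\le2^{r+1}|Z_t|$. Lemma 7 gives
$$\mathbb P\Big[\gamma_t=r,\ \log\frac{\pi_t(X,C)}{\pi_{t-1}(X,C)}\ge r+\epsilon\Big]\le4\cdot2^{-\epsilon}. \tag{11}$$

On the same event, $C$ lies in an interval of length at most $2^{2-r}$ determined by $X,y_1,\dots,y_t$. For $r=0$ this is the interval $[1,2]$. For $r\ge1$, the minimality of $\gamma_t$ gives $|C-y_t/M_t(X)|<2^{1-r}$. Hence, by (10),
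$$\mathbb P\big[\gamma_t=r,\ \log\pi_t(C\mid X)\le r-\epsilon\big]\le4\cdot2^{-\epsilon}. \tag{12}$$

Let $\epsilon_t=K+t$, where $K$ is a large constant. Apply (11) and (12) with $\epsilon=\epsilon_t+2\log(1+r)$, and sum over $r$ and $t$. We have $\pi_0(X,C)=1$ and $\pi_t(X)=\pi_t(X,C)/\pi_t(C\mid X)$. So, except with probability $c2^{-K}$, for all $t\le m$,
$$\log\pi_t(X)\le\sum_{s=1}^{t-1}\gamma_s+\sum_{s=1}^t\big(2\epsilon_s+4\log(1+\gamma_s)\big). \tag{13}$$
The first sum omits $\gamma_t$, because that many bits have gone into learning the amplitude.

Define deterministic sequences by $\Theta_0=\Gamma_0=0$ and
$$\Gamma_t=g(\Theta_{t-1}+3\epsilon_t)+1,\qquad \Theta_t=\Theta_{t-1}+\Gamma_{t-1}+2\epsilon_t+4\log(1+\Gamma_t).$$
By Lemma 6, except with probability $c2^{-K}$, the inequality $\log\pi_{t-1}(X)\le\Theta_{t-1}$ implies $\gamma_t\le\Gamma_t$ for every $t$. Together with (13), induction then gives $\log\pi_t(X)\le\Theta_t$ for all $t\le m$.

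Success places $X$ in an interval of length $1/N$ determined by the observations. Thus (10) gives $p\le c2^{-K}+2^{\Theta_m}/N$. Fixing $K$ large enough, we conclude that
$$\Theta_m\ge\log N-O(1). \tag{14}$$

For type $\alpha$, the crude bound $\Theta_t\le c(\Theta_{t-1}+t)$ shows that $\log(1+\Gamma_t)=O(t)$. Substituting this back gives
$$\Theta_t\le\Theta_{t-1}+\Theta_{t-2}/\alpha+ct.$$
Since $\mu>1$ is the dominant root of $z^2=z+1/\alpha$, we get $\Theta_t\le c\mu^t$. By (14), $m\ge\log_\mu\log N-O(1)$.

For logarithmic type, $\Theta_t$ is increasing and $\Theta_t\ge t$. The recursion therefore gives $\Theta_t\le c\Theta_{t-1}+2^{c\Theta_{t-2}}$ for $t\ge3$. Applying this twice yields $\Theta_t\le2^{c\Theta_{t-2}}$ for $t\ge4$. Hence $\log^*\Theta_m\le m/2+O(1)$, and (14) gives $m\ge2\log^*N-O(1)$. □

### A.3 Proof of the Lower Bound in Theorem 2

If $N<2k^2$, then $T_k(N)=O(k)$ by (8), and there is nothing to prove. Otherwise give all the spikes one amplitude $C\in\mathcal A$ and independent uniform positions $X_1,\dots,X_k$. They are $1/N$-separated with probability at least $1-k^2/N\ge1/2$. So we may assume that the algorithm succeeds with probability at least $p/2$.

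For $J\subseteq\{1,\dots,k\}$ define
$$\imath_t(J)=\log\pi_t(X_J\mid X_{J^c}),\qquad \imath_t(\emptyset)=0.$$
Then $\imath_0(J)=0$, and for $i\in J$ the chain rule gives
$$\imath_t(J)-\imath_t(J\setminus\{i\})=\log\pi_t(X_i\mid X_{J^c}). \tag{15}$$
Let $\epsilon_t=Kk+t$, where $K\ge7$ is a large constant, and set
$$u_j(t)=b_j(m-t)-7\epsilon_t,\qquad \Theta_j(t)=\sum_{i=1}^ju_i(t),\qquad \Theta_0(t)=0.$$
We will show that a typical successful run must stay above the thresholds $\Theta_j(t)$ at all times. First we exclude two kinds of unlikely event, for each nonempty $J$. Write $j=|J|$.

*Large gains.* For $t<m$, abbreviate $u=u_j(t)$ and $\epsilon=\epsilon_t$. Let $E_{t,J}$ be the event that
$$\log\pi_t(X_i\mid X_{J^c})\le u\ \text{ for all } i\in J,\qquad\text{and}\qquad \imath_{t+1}(J)-\imath_t(J)\ge g(u+3\epsilon)+\epsilon.$$
We claim that $\mathbb P[E_{t,J}]\le ck2^{-\epsilon}$. Condition on $y_1,\dots,y_t$ and $X_{J^c}$. If $u\le-\epsilon$, the claim follows from (10). Otherwise $g(u+3\epsilon)>0$. Apply Lemma 6 to each $X_i$ with $i\in J$. Outside an event of probability $ck2^{-\epsilon}$, the first condition in $E_{t,J}$ implies
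$$|S|\le k|C|\,2^{g(u+3\epsilon)}|Z_{t+1}|,\qquad\text{where } S=C\sum_{i\in J}M_{t+1}(X_i).$$
Under our conditioning, observing $y_{t+1}$ is equivalent to observing $S+Z_{t+1}$. Lemma 7 bounds the probability of the remaining part of $E_{t,J}$ by $(k|C|+1)2^{-\epsilon}$, which proves the claim.

*Lucky success.* Let $E_{m,J}$ be the event that the algorithm succeeds and $\imath_m(J)<\Theta_j(m)$. Success places $X_J$ in a set of measure at most $(k/N)^j$ determined by the observations. Since $\Theta_j(m)=j\log N-7j\epsilon_m$, (10) gives
$$\mathbb P[E_{m,J}]\le(k2^{-7\epsilon_m})^j\le k2^{-\epsilon_m}.$$

All these events together have probability at most $ck2^k2^{-Kk}$, which is less than $p/2$ for a large constant $K$. Fix an outcome on which the algorithm succeeds and none of them occurs. We show by backward induction on $t$ that
$$\imath_t(J)\ge\Theta_{|J|}(t)\quad\text{for every } J. \tag{16}$$

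This holds at $t=m$, since no $E_{m,J}$ occurs. Suppose it holds at $t+1$ and fails at $t$. Let $J$ be a minimal set for which it fails, necessarily nonempty. By minimality and (15), for every $i\in J$,
$$\log\pi_t(X_i\mid X_{J^c})<\Theta_j(t)-\Theta_{j-1}(t)=u_j(t).$$
Moreover, by (7), (2) and $\epsilon_t\ge7k$,
$$
\begin{aligned}
\imath_{t+1}(J)-\imath_t(J)&>\Theta_j(t+1)-\Theta_j(t)\\
&=g(b_j(m-t))-7j\\
&\ge g(u_j(t)+3\epsilon_t)+2\epsilon_t-7j\\
&\ge g(u_j(t)+3\epsilon_t)+\epsilon_t.
\end{aligned}
$$
So $E_{t,J}$ occurs, which is a contradiction. This proves (16).

Taking $t=0$ and $J=\{1,\dots,k\}$ gives $0\ge\Theta_k(0)\ge b_k(m)-7Kk^2$. By (8), $b_k(m+r)\le1$ for some $r=O(k)$. Hence $m\ge T_k(N)-O(k)$. □

### A.4 Proof of Theorem 3

For the upper bound, use $m$ test functions with independent random signs on $N$ equal cells. By the case $\theta=1$ in the proof of Lemma 3, maximum likelihood decoding fails with probability at most $N\rho^m$.

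For the lower bound, let $X$ be uniform and $Y=CM(X)+Z$, where $Z=Z_M$ has density $\varphi$. We show that the mutual information $I(X;Y)$ is bounded uniformly in $M$. Put
$$\gamma=\Big\lceil\log\Big(1+\frac{|CM(X)|}{|Z|}\Big)\Big\rceil,\qquad \Lambda(\xi)=\int_0^1\log(1+|\xi CM(x)|)\,dx.$$
The function $\omega(y)=\sum_{r\ge0}2^{-2r-1}\varphi(2^{-r}y)$ is a probability density. Since $|Y|\le2^\gamma|Z|$, we have $\varphi(Z)\le\varphi(2^{-\gamma}Y)\le2^{2\gamma+1}\omega(Y)$. Therefore
$$I(X;Y)\le\mathbb E\log\frac{\varphi(Z)}{\omega(Y)}\le3+2\,\mathbb E\Lambda(1/|Z|).$$

For both types of clutter there is an $\eta\in(0,1/2]$ with $\psi(\xi)\ge\eta\ln(1+|C\xi|)-c$ for all $\xi$. Also $\Lambda(V\xi)\ge\Lambda(\xi)+\log\min(1,|V|)$. Applying (5) to $\xi M$ gives, for $\xi>0$,
$$\mathbb P[|Z|\le1/\xi]\le c\,\mathbb E\,2^{-\eta\Lambda(V\xi)}\le c\,2^{-\eta\Lambda(\xi)}\,\mathbb E\min(1,|V|)^{-\eta}\le c\,2^{-\eta\Lambda(\xi)}.$$
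Because $\Lambda$ is an increasing bijection of $[0,\infty)$, this says that $\mathbb P[\Lambda(1/|Z|)\ge v]\le c2^{-\eta v}$ for all $v>0$. Hence $I(X;Y)\le c$.

Non-adaptive observations are independent given $X$, so $I(X;y_1,\dots,y_m)\le cm$. An estimate independent of $X$ succeeds with probability at most $1/N$, so Fano's inequality gives $I(X;y_1,\dots,y_m)\ge p\log N-1$. Thus $m=\Omega(\log N)$. □
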